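# Predictability Across Agents Determines the Minimax Regret of Personalized Collaborative Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who face the same options but value them differently would like to share the cost of exploration without giving up their own best option. We determine when they can, for $n$ agents playing a $K$-armed adversarial bandit for $T\ge K^2$ rounds. Our method, SynEx, reduces collaboration to regression across agents. If a forecaster that reads the agents' losses one agent at a time has mean squared error $\varepsilon$, the average personalized regret is $\widetilde O(\sqrt{KT\max\{K^{-1},\varepsilon\}})$. This yields the minimax regret, up to logarithms, for every nondegenerate class of relations among the agents' losses: the speedup is governed by the fat-shattering dimension of the class. Similarity is unnecessary, and even agents with pairwise independent losses can obtain a nearly linear speedup. A polynomial-time version adapts to unknown approximate low rank. We also determine the minimax regret of the worst-off agent under bounded heterogeneity, which has an additional $T^{2/3}$ regime.

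## 1 Introduction

An agent that learns by trial and error pays heavily for exploration. With $K$ options and $T$ rounds its regret is of order $\sqrt{KT}$, against $\sqrt{T\ln K}$ if it could see every outcome. Identical agents can divide this cost. Once their losses differ, one agent's observation is a biased substitute for another's, and any fixed bias eventually costs more than exploring alone.

For stochastic linear systems, Zhang & Azizan (2026) showed that such bias can be removed while much of the variance reduction is kept. Their method, AffPCL, multiplies the error of independent learning by $\max\{n^{-1},\delta\}$, where $\delta$ measures heterogeneity. It uses density ratios between environments, and its gain depends on the distance to one central agent. They leave open both regret minimization and other forms of affinity, such as low rank. A more basic question lies behind both: *which relations among agents make collaboration worthwhile, and by how much?*

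We answer it in the following setting.

1. **Own benchmarks.** Each agent has its own arbitrary loss sequence and competes with its own best arm.
2. **Bandit feedback.** Each agent plays one arm per round and sees only the loss it incurs.
3. **Coordination.** A server collects the feedback and may correlate the agents' choices.

The deciding quantity is *predictability*. Reveal the agents' losses on one arm in one round, one agent at a time, and let a forecaster guess each loss from the earlier ones. If its mean squared error is $\varepsilon$, we obtain average regret

$$\widetilde O\Big(\sqrt{KT\cdot\max\{K^{-1},\varepsilon\}}+K\Big).\tag{1}$$

Thus forecast error costs $\sqrt{\varepsilon KT}$, with no term linear in $T$.

Our contributions are as follows.

1. We prove (1) for every forecaster, while every single agent keeps regret $\widetilde O(\sqrt{KT})$ (Theorem 1).
2. We determine the minimax regret of any nondegenerate affinity structure from its fat-shattering dimension (Theorem 2). For VC dimension $d\le n$ and misspecification $\delta$, it is $\widetilde\Theta(\sqrt{KT\max\{K^{-1},d/n,\delta^2\}})$.
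3. We adapt to unknown structure at an additive cost independent of $T$. For approximate low rank, the algorithm runs in polynomial time and needs no side information (Theorem 3).
4. We determine the minimax regret of the worst-off agent under bounded heterogeneity. It shows that the average speedup cannot be promised to everyone (Theorem 4).

### 1.1 Related work

**A common benchmark in adversarial bandits.** For identical losses, regret $\widetilde O(\sqrt{T(1+K/n)})$ is classical (Seldin et al., 2014; Cesa-Bianchi et al., 2019; Bar-On & Mansour, 2019). Yi & Vojnović (2023) and Qiu et al. (2026) allow agent-specific losses but evaluate everyone on the population's average loss. Awerbuch & Kleinberg (2008) serve coalitions with consistent tastes. To our knowledge, the minimax regret against each agent's own best arm was unknown even when all losses are within $\delta$ of each other.

**Limited transfer from similar means.** In stochastic bandits, Wang et al. (2021) show that agents with $\delta$-close means can share exploration essentially only on arms whose gaps exceed order $\delta$. Ghosh et al. (2021) treat clustered or similar linear bandits, and Woo et al. (2026) obtain a personalized speedup from a shared transition kernel. These works learn a fixed shared model. Here losses may change arbitrarily over time, and the gain comes from relations among losses within a round.

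**One center in personalized learning.** AffPCL is our starting point, and we take from it the idea of using other agents as control variates on a common sample. Labbi et al. (2026) dispense with density ratios and obtain linear speedup at low heterogeneity. Both analyses split the problem into a central and a local part. We allow arbitrary nonlinear relations and prove matching lower bounds.

**Predictions and multilevel estimation.** Foster & Rakhlin (2020) reduce contextual bandits to regression, with a misspecification cost linear in $T$. Wei & Luo (2018) use loss predictions as control variates for a single agent. Our estimator builds on multilevel Monte Carlo for parametric integration (Heinrich, 2001), with a random level (Rhee & Glynn, 2015). The new ingredients are levels built from random teams and an arbitrary forecaster, and a schedule that realizes them without changing any agent's policy.

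### 1.2 Problem formulation

There are $n$ agents, $K\ge2$ arms and $T\ge K$ rounds. A table of losses $\ell^i_t(a)\in[0,1]$ is fixed in advance. In round $t$ the server, knowing all past feedback, assigns an arm $a^i_t$ to each agent $i$. The agent incurs and reports $\ell^i_t(a^i_t)$. Several agents may play the same arm. The individual and average regrets are

$$R^i=\Big(\mathbb E\sum_{t}\ell^i_t(a^i_t)-\min_a\sum_t\ell^i_t(a)\Big)_+,\qquad R^0=\frac1n\sum_iR^i .$$

The positive part prevents one agent's gain from hiding another's regret.

**Terminology and notation.** The *profile* of arm $a$ in round $t$ is $\ell_t(a)=(\ell^i_t(a))_{i\in[n]}$, and $\ell^0_t(a)$ is its average. Norms are Euclidean. We write

$$L=1+\lceil\log_2n\rceil,\qquad\Lambda=\log_2(4KT).$$

Tildes hide powers of $\ln(nKT)$ unless stated otherwise.

**Roadmap.** Section 2 converts variance into regret. Section 3 reduces variance for agents who play an arm with equal probability, and Section 4 handles arbitrary policies. Sections 5 and 6 treat known and unknown structure. Section 7 discusses the worst-off agent and the scope of the model. All proofs are in the appendix.

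## 2 Warm-up: From variance to regret

Consider one agent with policy $p_t$, and suppose it is handed an unbiased estimate $\hat\ell_t$ of its loss vector. Write

$$v_t=\sum_ap_t(a)\hat\ell_t(a)^2 .$$

The usual estimate $\ell_t(a)\mathbf 1\{a_t=a\}/p_t(a)$ has $\mathbb Ev_t\le K$. This is the factor that collaboration must reduce.

Our estimates can be negative, and their variance is unknown. We therefore use entropy with a logarithmic barrier (Bubeck et al., 2018) and a self-tuned rate (de Rooij et al., 2014). Fix $\beta\ge2$. Let $\Omega$ be the set of distributions on $[K]$ with all entries at least $1/(KT)$, and let $\varphi(p)=1+\sum_ap(a)\ln p(a)/\ln K\in[0,1]$. Starting from $S_0=K\beta$, set

$$\begin{aligned}
p_t&=\arg\min_{p\in\Omega}\Big\{\Big\langle p,\sum_{s<t}\tilde\ell_s\Big\rangle+S_{t-1}\varphi(p)-\beta\sum_a\ln p(a)\Big\},\\
S_t&=S_{t-1}+\min\Big\{K\beta,\ \frac{\ln K}{S_{t-1}}\sum_ap_t(a)\tilde\ell_t(a)^2\Big\}.
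\end{aligned}\tag{2}$$

Here $\tilde\ell_t=\hat\ell_t$ while $S_{t-1}^2<KT\ln K$. Afterwards $\tilde\ell_t$ is the usual estimate, which protects an agent whom collaboration does not help.

**Proposition 1.** *Suppose that, given the past, $a_t$ has law $p_t$, the estimate $\hat\ell_t$ is unbiased, and $p_t(a)|\hat\ell_t(a)|\le\beta/2$ for all $a$. Then over any number of rounds up to $T$, the regret of (2) is at most*

$$7\sqrt{\ln K\cdot\min\Big\{KT,\sum_t\mathbb Ev_t\Big\}}+3K\beta\Lambda .$$

## 3 Introducing collaboration: Multilevel bias correction

**Definition 1 (Forecast error).** A *forecaster* takes the identities and losses of a list of distinct agents, and returns a guess in $[0,1]$ for the loss of any other agent. Its error $\mathcal E(u)$ on a profile $u\in[0,1]^n$ is the maximum, over orderings of the agents, of its total squared error when it guesses each $u_i$ from the entries before it.

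Consider a *cohort* $C$ of $s$ agents, each of whom is to play a given arm with the same probability $\theta$. Let $u$ be that arm's profile. Separate importance weighting has second moment up to $s/\theta$. We will replace $s$ by $\mathcal E(u)$.

Given an ordering of $C$, let $f_j\in[0,1]^C$ contain the true losses of the first $j$ agents and the resulting forecasts for the rest. For $j\ge s$, put $f_j=u_C$. Define

$$F_{-1}=f_0,\qquad F_k=2^{-k}\sum_{j=2^k}^{2^{k+1}-1}f_j,\qquad D_k=F_k-F_{k-1}\qquad(0\le k<L).$$

Then $F_{L-1}=u_C$, and $f_0$ requires no observation. The correction $D_k$ depends only on the first $m_k=\min\{s,2^{k+1}\}$ agents. Hence any ordered team $G$ of that size determines a vector $D_k(G)$.

The server proceeds as follows.

1. Draw a uniform level $k\in\{0,\dots,L-1\}$ and a uniform ordering of $C$.
2. Cut the ordering into $N_k=\lfloor s/m_k\rfloor$ full teams of size $m_k$ and one possibly empty leftover team.
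3. Activate each team independently with probability $\theta$. All members of active teams play the arm.
4. After seeing their losses, output

$$\hat u=f_0+\frac{L}{\theta N_k}\sum_{G\text{ full and active}}D_k(G).\tag{3}$$

**Proposition 2.** *Each member of $C$ plays with probability $\theta$. Moreover, $\mathbb E\hat u=u_C$, every $|\hat u_i|$ is at most $1+L/\theta$, and*

$$\mathbb E\|\hat u\|^2\le2L^2s+24L\,\mathcal E(u)/\theta .$$

**Why the cohort size cancels.** A correction at level $k$ has expected squared norm $O(s\mathcal E(u)/2^k)$. It is averaged over about $s/2^k$ independently activated teams. Small teams give coarse information often, and large teams occasionally remove the remaining bias.

**Central and local parts.** Suppose the forecaster is the running mean. Then the lowest level estimates the cohort's central loss, and the highest level supplies each agent's deviation from it. This is the decomposition behind AffPCL. The intermediate levels let it work for an arbitrary forecaster.

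## 4 Introducing policy heterogeneity: Synchronized exploration

Personalized policies drift apart, so they play the role of heterogeneous environments. The server knows them, but it faces two other obstacles. Agents play an arm with different probabilities, and teams for different arms compete for the same agents. If teams were formed separately for each arm, a large team would rarely have all its members available.

SynEx handles the first obstacle by rounding. It handles the second by forming teams sequentially, from agents who are still free.

**Algorithm SynEx (one round).** Each agent has a policy $p^i$ from (2), with $\beta=20L$.

1. Let $\theta^i(a)$ be the power of two in $(p^i(a)/4,\,p^i(a)/2]$, and let $w^i(a)=\prod_{b<a}(1-\theta^i(b))$. Mark every agent as free.
2. For $a=1,\dots,K$, group the free agents into cohorts by the value of $\theta^i(a)$. Run steps 1–3 of Section 3 in each cohort with fresh randomness. Activated agents are assigned arm $a$ and cease to be free.
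3. Each remaining agent draws an arm with probability proportional to $p^i(a)-w^i(a)\theta^i(a)$.
4. All agents play. If agent $i$ was free when arm $a$ was processed, set $\hat\ell^i(a)=\hat u_i/w^i(a)$, using (3) for its cohort. Otherwise set $\hat\ell^i(a)=0$.

Each agent reports one number per round, and the server makes $O(nK+n^2)$ calls to the forecaster.

**Proposition 3.** *Given the past, agent $i$'s arm has law exactly $p^i$. Its estimate is unbiased and satisfies $p^i(a)|\hat\ell^i(a)|\le10L$. Moreover,*

$$\sum_i\mathbb Ev^i_t\le16L^2n+384L\Lambda\sum_a\mathcal E(\ell_t(a)).$$

The bound assumes nothing about how much the policies overlap. An arm's total contribution is controlled whether two agents favor it or all of them do.

We allow a fixed sequence of forecasters, with errors $\mathcal E_t$, and put

$$\varepsilon=\frac1{nKT}\sum_{t,a}\mathcal E_t(\ell_t(a))\in[0,1].$$

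**Theorem 1.** *For every loss table, and without knowing $\varepsilon$, SynEx satisfies*

$$R^0\le7\sqrt{T\ln K\,\big(16L^2+384L\Lambda K\varepsilon\big)}+60KL\Lambda .$$

*In addition, $R^i\le7\sqrt{KT\ln K}+60KL\Lambda$ for every agent $i$.*

The simplest forecaster already gives a regret counterpart of the AffPCL rate.

**Corollary 1.** *Let $\delta^2=\frac1{nKT}\sum_{i,t,a}(\ell^i_t(a)-\ell^0_t(a))^2$. With the running mean as forecaster,*

$$R^0=\widetilde O\Big(\sqrt{KT\max\{K^{-1},n^{-1},\delta^2\}}+K\Big).$$

## 5 Introducing structure: The minimax regret

Give agent $i$ a type $x^i\in\mathcal X$, known for now. An *affinity structure* is a class $\mathcal H$ of functions $\mathcal X\to[0,1]$. Write $h(x)=(h(x^i))_{i\in[n]}$. A table is *$\delta$-close to $\mathcal H$* if

$$\frac1{nKT}\sum_{t,a}\inf_{h\in\mathcal H}\|\ell_t(a)-h(x)\|^2\le\delta^2 .$$

The function $h$ may differ for every arm and every round. The class relates agents to one another and imposes no relation across arms or time.

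Points $x_1,\dots,x_d$ are *$\gamma$-shattered* if there are thresholds $r_j$ such that, for each $\sigma\in\{\pm1\}^d$, some $h\in\mathcal H$ has $\sigma_j(h(x_j)-r_j)\ge\gamma$ for all $j$. The fat-shattering dimension $\mathrm{fat}_\gamma$ is the supremum of such $d$. We call $\mathcal H$ *nondegenerate* if $\mathrm{fat}_{1/4}\ge1$, meaning that some type's loss can vary by $1/2$.

**Definition 2 (Collaboration index).**

$$\chi_n(\mathcal H)=\sup_{\gamma>0}\ \gamma^2\min\{1,\mathrm{fat}_\gamma/n\}.$$

**Theorem 2.** *Let $\mathcal H$ be nondegenerate, $\delta\in(0,1]$ and $T\ge K^2$. Then*

$$\sup_{x\in\mathcal X^n}\ \inf_{\text{algorithms}}\ \sup_{\ell\ \delta\text{-close to }\mathcal H}R^0=\widetilde\Theta\Big(\sqrt{KT\cdot\max\{K^{-1},\ \chi_n(\mathcal H),\ \delta^2\}}\Big).$$

*The hidden factors do not depend on $\mathcal H$, and the lower bound loses a factor $O(\ln(2n/\delta))$. SynEx attains the upper bound without knowing $\delta$. For binary classes and for the class of constants, the lower bound loses only a constant, and the theorem also holds at $\delta=0$.*

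Standard values of $\mathrm{fat}_\gamma$ give the following indices.

| Affinity structure | Order of $\chi_n$ |
|---|---|
| Constants (one central agent) | $1/n$ |
| Binary class of VC dimension $d$ | $\min\{1,d/n\}$ |
| $x\mapsto(1+\langle z,x\rangle)/2$, with $x,z$ in the unit ball of any Hilbert space | $1/n$ |
| 1-Lipschitz functions on $[0,1]^p$, with $p$ fixed | $n^{-\min\{1,2/p\}}$ |
| $\mathrm{fat}_\gamma=\infty$ for some $\gamma>0$ | constant |

The first row shows that Corollary 1 is optimal up to logarithms. The third gives a linear speedup regardless of dimension.

**Speedup without similarity.** Index $n=2^d$ agents by $x\in\{0,1\}^d$, and let each profile be an affine parity $\langle z,x\rangle+c \bmod 2$. For uniform $(z,c)$, the agents' losses are pairwise independent, so linear control variates gain nothing. Yet the class has VC dimension at most $1+\log_2n$. Up to logarithms, these agents have the same minimax regret as $n$ identical agents.

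## 6 Introducing adaptivity: Probing

Unknown structure can be learned from a few complete profiles. Split the horizon into $m$ consecutive blocks of nearly equal length. In each block, independently choose a uniform round and a uniform arm, and let all agents play that arm in that round. SynEx skips these *probes*, and its forecaster in each block is built from the earlier ones.

View the table as an $n\times KT$ matrix, and let $\delta_r^2$ be the mean squared error of its best rank-$r$ approximation.

**Theorem 3.**

*(a) With $n$ probes, there is a polynomial-time algorithm that knows only $n,K,T$ and satisfies, for every table,*

$$R^0=\widetilde O\Big(\min_{1\le r\le n}\sqrt{KT\max\{K^{-1},r/n,\delta_r^2\}}+K\Big)+n .$$

*For $T\ge(n+K)^2$, this is minimax optimal up to logarithms on every class $\{\delta_r\le\delta\}$ with $1\le r\le n$ and $\delta\in[0,1]$.*

*(b) If $\mathcal X$ is finite, the upper bound of Theorem 2 holds with hidden types, at an additive cost of $1+\lceil n\ln|\mathcal X|\rceil$.*

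Part (a) covers unknown clusters and latent factors, with no separation or incoherence condition. Arbitrarily corrupting a fraction $\alpha$ of the entries of a rank-$r$ table leaves $\delta_r^2\le\alpha$.

## 7 Discussion

### 7.1 The worst-off agent

Zhang & Azizan (2026) give their speedup to every agent. For regret this is impossible, even under their uniform notion of objective heterogeneity. One agent may need information about arms that everyone else finds slightly worse, and helping it then has a cost.

**Theorem 4.** *Fix a known $\delta\in[0,1]$, and consider tables with $|\ell^i_t(a)-\ell^j_t(a)|\le\delta$ for all $i,j,t,a$. Let $\omega=\min\{1,(\delta^2T/(n^2K))^{1/3}\}$. For all $T\ge K$,*

$$\inf_{\text{algorithms}}\ \sup_\ell\ \max_iR^i=\widetilde\Theta\Big(\sqrt{KT\cdot\max\{K^{-1},n^{-1},\delta^2,\omega\}}\Big).$$

The new term equals $\min\{\sqrt{KT},(\delta K/n)^{1/3}T^{2/3}\}$. Once $T\ge n^2K/\delta^2$, collaboration no longer improves the worst-off agent's minimax rate, although Corollary 1 still applies to the average.

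### 7.2 Realized losses and means

Our notions of affinity concern realized losses, so noise that is independent across agents counts toward $\delta$. This cannot be avoided. In the construction of Lemma 2 with singleton groups, all mean losses are within $\sqrt{K/T}/8$ of each other, yet $R^0\ge\sqrt{KT}/32$.

### 7.3 Back to estimation

Let agents have objectives $b^i(s)\in[0,1]$ and seek $\mathbb E_{s\sim\mu}b^i(s)$. Suppose that they can evaluate their own objectives on shared states. Draw $nt$ states, apply Proposition 2 to each with $C=[n]$ and $\theta=1/n$, and average the outputs.

Each agent makes $t$ evaluations in expectation. With $b(s)=(b^i(s))_i$, the mean squared error averaged over agents is at most

$$\frac{2L^2+24L\,\mathbb E\,\mathcal E(b(s))}{nt}.$$

For profiles at mean squared distance $\delta^2$ from a nondegenerate $\mathcal H$, the forecaster of Appendix D makes this $\widetilde O(t^{-1}\max\{\chi_n,\delta^2\})$. Affinity-based variance reduction on shared samples therefore extends to arbitrary structures.

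## 8 Conclusion and future directions

For personalized adversarial bandits, the minimax gain from collaboration is set by how well one agent's loss can be predicted from the others'. The dimension that governs supervised learning also governs this gain.

Our guarantees hold in expectation against a fixed table, and the forecaster for a general class need not be efficient. Natural next steps are (i) high-probability bounds against adaptive adversaries, (ii) Theorem 4 with unknown $\delta$, (iii) less frequent coordination, and (iv) Markov decision processes, where the server cannot send a team to a chosen state.

# Appendix

## Organization of Appendix

Appendix A collects the lower-bound and combinatorial tools. Appendices B and C prove Theorem 1. Appendices D, E and F prove Theorems 2, 3 and 4.

## A Preliminary Lemmas

The first lemma is the argument of Auer et al. (2002), stated with an observation budget.

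**Lemma 1 (Planted arm).** *Let $M\ge K'\ge2$ and $\epsilon=\frac18\sqrt{K'/M}$. Let $\xi_t(a)$, $a\in[K']$, be independent bits. Under $P_0$ all are fair. Under $P_a$, those of arm $a$ have mean $1/2-\epsilon$ instead.*

*An algorithm, whose other inputs are independent of the bits, chooses in each round which of that round's bits to observe. Let $O_a$ count its observations of arm $a$, and suppose $\sum_a\mathbb E_0O_a\le M$. If $N_a\ge0$ are functions of its history with $\sum_aN_a\le T$, then*

$$\frac1{K'}\sum_a\epsilon\,(T-\mathbb E_aN_a)\ge\frac T{32}\sqrt{K'/M}.$$

*Proof.* By the chain rule, the laws of the history satisfy

$$\mathrm{KL}(P_0\|P_a)=-\tfrac12\ln(1-4\epsilon^2)\,\mathbb E_0O_a\le4\epsilon^2\,\mathbb E_0O_a .$$

Pinsker's inequality gives $\mathbb E_aN_a\le\mathbb E_0N_a+T\epsilon\sqrt{2\mathbb E_0O_a}$. By Jensen's inequality, the average over $a$ is at most $T/K'+T\epsilon\sqrt{2M/K'}\le3T/4$. ∎

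**Lemma 2 (Groups).** *Partition the agents into groups of size at most $g$. Give each group two values in $[0,1]$ that differ by at least $\rho$. For every algorithm there is a table in which the members of each group have identical losses, taking only that group's two values, and*

$$R^0\ge\frac\rho{32}\sqrt{KT/\min\{g,K\}}.$$

*Proof.* Independently for each group, plant a uniform arm and draw bits as in Lemma 1, with $K'=K$ and $M=T\min\{g,K\}\ge K$. Bit $1$ selects the larger value.

A group observes at most $M$ of its bits, and the other groups' losses are independent of them. Let $N_a$ be the number of plays of $a$, averaged over the group's members. When $a$ is planted, their average expected regret is at least $\rho\epsilon(T-\mathbb E_aN_a)$. Lemma 1 gives the bound in expectation over the table, and hence for some table. ∎

A *$\gamma$-box* of dimension $D$ is a set of $D$ triples $(i,a,b)$ with distinct coordinates $i$ and $b-a\ge\gamma$. A family of vectors *contains* the box if each of the $2^D$ ways to choose $a$ or $b$ at these coordinates is matched by some member. A family is *$\gamma$-separated* if any two members differ by at least $\gamma$ in some coordinate. The next proof follows Alon et al. (1997).

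**Lemma 3 (Boxes).** *Let $\mathcal G\subset[0,1]$ have $g\ge2$ elements, and put $q=2ng^2$. Every nonempty $\gamma$-separated $\mathcal F\subseteq\mathcal G^n$ contains a $\gamma$-box whose dimension $D$ satisfies $\log_2|\mathcal F|\le2D\log_2^2q$.*

*Proof.* There are at most $q/4$ triples. We show by induction that $|\mathcal F|\ge q^k$ implies that $\mathcal F$ contains at least $2^k$ boxes. For $k=0$, take the empty box.

For $k\ge1$, form at least $|\mathcal F|/4$ disjoint pairs of members. Each pair is separated by some triple, so one triple $(i,a,b)$ serves at least $|\mathcal F|/q$ pairs. The subfamilies with value $a$ and value $b$ at coordinate $i$ therefore each contain at least $2^{k-1}$ boxes, none involving $i$. A box contained in both yields a further box of $\mathcal F$ by adding $(i,a,b)$. This gives at least $2^k$ boxes.

Let $D$ be the largest dimension of a box in $\mathcal F$. There are at most $(1+q/4)^D\le q^D$ boxes, so $\lfloor\log_q|\mathcal F|\rfloor\le D\log_2q$. If $|\mathcal F|\ge2$, then $D\ge1$ and the claim follows. If $|\mathcal F|=1$, it is trivial. ∎

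## B Analysis of the Local Learner

*Proof of Proposition 1.* Let $\Phi_t$ be the objective in (2), and let $\mathcal D_t$ be the Bregman divergence of its regularizer. Put $B=K\beta$ and $\tilde v_t=\sum_ap_t(a)\tilde\ell_t(a)^2$. Both choices of $\tilde\ell_t$ are unbiased and satisfy $p_t(a)|\tilde\ell_t(a)|\le\beta/2$.

**Stability.** We claim that for all $y\in\Omega$,

$$\langle p_t-y,\tilde\ell_t\rangle-\mathcal D_t(y,p_t)\le S_t-S_{t-1}.\tag{4}$$

Fix $a$, and write $y(a)=zp_t(a)$, $\lambda=p_t(a)\tilde\ell_t(a)$ and $c=S_{t-1}p_t(a)/\ln K$. Coordinate $a$ contributes

$$\lambda(1-z)-c(z\ln z-z+1)-\beta(z-1-\ln z).$$

For $z\ge2$, the derivative is at most $|\lambda|-\beta/2\le0$, so it suffices to consider $z\le2$. There the expression is at most $|\lambda|\le\beta$. Also $z\ln z-z+1\ge(z-1)^2/4$ on $(0,2]$, so the expression is at most $\lambda^2/c$. Summing either bound over $a$ proves (4).

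**Regret in terms of $S_T$.** Optimality of $p_t$ gives $\Phi_t(y)\ge\Phi_t(p_t)+\mathcal D_t(y,p_t)$. Since $\varphi\ge0$ and $S_t$ is nondecreasing, (4) yields

$$\Phi_{t+1}(p_{t+1})\ge\Phi_t(p_t)+\langle p_t,\tilde\ell_t\rangle-(S_t-S_{t-1}).$$

Sum over $t$ and use $\Phi_1\ge0$. For every $y\in\Omega$,

$$\sum_t\langle p_t-y,\tilde\ell_t\rangle\le2S_T+B\ln(KT).$$

Take $y=(1-1/T)e_a+\mathbf 1/(KT)$ for the best arm $a$. The regret is then at most $2\mathbb ES_T+B\ln(KT)+1$.

**Bounding $S_T$.** Since $S_t-S_{t-1}\le B\le S_{t-1}$,

$$S_t^2-S_{t-1}^2\le3S_{t-1}(S_t-S_{t-1})\le3\tilde v_t\ln K .$$

Let $\tau$ be the number of rounds that use $\hat\ell_t$. The event $\{t>\tau\}$ is determined before round $t$, and on it the conditional mean of $\tilde v_t$ is at most $K$. Also, $S_\tau^2\ge KT\ln K$ on $\{\tau<T\}$. Therefore

$$\mathbb ES_T^2\le\mathbb ES_\tau^2+3KT\ln K\cdot\mathbb P(\tau<T)\le4\,\mathbb ES_\tau^2 .$$

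We have both $S_\tau\le B+\sqrt{KT\ln K}$ and $S_\tau^2\le B^2+3\ln K\sum_tv_t$. Hence

$$\mathbb ES_T\le2B+2\sqrt{3\ln K\min\Big\{KT,\sum_t\mathbb Ev_t\Big\}}.$$

The result follows from $4\sqrt3\le7$ and $\Lambda\ge4$. A shorter run is covered by appending rounds with zero losses and zero estimates. ∎

## C Analysis of Synchronized Exploration

*Proof of Proposition 2.* Every agent lies in exactly one team, so it plays with probability $\theta$. The entries of $D_k$ lie in $[-1,1]$, which gives the bound on $|\hat u_i|$.

Given $k$, each full team is a uniform ordered $m_k$-tuple from $C$. With expectations over a uniform ordering,

$$\mathbb E\hat u=f_0+\sum_{k=0}^{L-1}\mathbb ED_k=\mathbb EF_{L-1}=u_C .$$

Let $e_j$ be the expected squared error on the $j$th agent of a uniform ordering of $C$, with $e_j=0$ for $j>s$. An ordering of $C$ is a prefix of an ordering of $[n]$, so $\sum_je_j\le\mathcal E(u)$. The next agent is uniform among those not yet seen, so $\mathbb E\|f_j-u_C\|^2\le se_{j+1}$.

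Put $\alpha_k=\mathbb E\|F_k-u_C\|^2$. By convexity,

$$\alpha_{-1}\le se_1,\qquad2^k\alpha_k\le s\sum_{j=2^k}^{2^{k+1}-1}e_{j+1}.$$

These index ranges are disjoint. Since $\mathbb E\|D_k\|^2\le2\alpha_k+2\alpha_{k-1}$, we obtain

$$\sum_{k\ge0}2^k\,\mathbb E\|D_k\|^2\le2\alpha_{-1}+6\sum_{k\ge0}2^k\alpha_k\le6s\,\mathcal E(u).\tag{5}$$

Let $Z=\hat u-f_0$. Given the level and the ordering, the activations are independent. The conditional mean of $\|Z\|^2$ is therefore at most

$$L^2\Big\|\frac1{N_k}\sum_GD_k(G)\Big\|^2+\frac{L^2}{\theta N_k^2}\sum_G\|D_k(G)\|^2,$$

where the sums run over full teams. The first term is at most $L^2s$. Average the second over the ordering and the level, and use $N_k\ge s/2^{k+2}$ and (5):

$$\mathbb E\|Z\|^2\le L^2s+\frac L\theta\sum_k\frac{\mathbb E\|D_k\|^2}{N_k}\le L^2s+\frac{24L\,\mathcal E(u)}\theta .$$

Finally, $\mathbb E\|\hat u\|^2=\|u_C\|^2+\mathbb E\|Z-\mathbb EZ\|^2\le s+\mathbb E\|Z\|^2$. ∎

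*Proof of Proposition 3.* Whatever its cohort, a free agent $i$ is activated at arm $a$ with probability $\theta^i(a)$. By induction, it is free at arm $a$ with probability $w^i(a)$, and

$$w^i(a)\ge1-\sum_b\theta^i(b)\ge1/2 .$$

Step 2 thus assigns it arm $a$ with probability $w^i(a)\theta^i(a)\le p^i(a)$. Step 3 supplies exactly the remaining probability.

Condition on everything drawn before arm $a$ is processed. The cohorts are then fixed, and Proposition 2 applies to each. Consequently,

$$\mathbb E\hat\ell^i(a)=\mathbb P(i\text{ is free at }a)\,\ell^i_t(a)/w^i(a)=\ell^i_t(a).$$

Because $p^i(a)<4\theta^i(a)$, we also have $p^i(a)|\hat\ell^i(a)|\le2+8L\le10L$.

A cohort $C$ with parameter $\theta$ contributes at most $16\theta\|\hat u\|^2$ to $\sum_iv^i_t$. The conditional mean of this is at most

$$32L^2\theta|C|+384L\,\mathcal E(\ell_t(a)).$$

Over all arms and cohorts, $\theta|C|$ sums to at most $\sum_{i,a}\theta^i(a)\le n/2$. Each arm has at most $\Lambda$ cohorts, since $\theta$ is a power of two in $(1/(4KT),1/2]$. Summing proves the claim. ∎

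*Proof of Theorem 1.* By Proposition 3, Proposition 1 applies to each agent with $\beta=20L$. This gives the individual bound. For the average, apply Jensen's inequality over agents, followed by the variance bound of Proposition 3. ∎

*Proof of Corollary 1.* List a profile in any order as $u_1,\dots,u_n$, with running means $\bar u_j$. The update formula for a sample variance gives

$$\sum_{j\ge2}\frac{j-1}j(u_j-\bar u_{j-1})^2=\sum_j(u_j-\bar u_n)^2 .$$

The first guess costs at most $1$. So $\mathcal E(u)\le1+2\sum_j(u_j-\bar u_n)^2$, and $\varepsilon\le n^{-1}+2\delta^2$. ∎

## D Analysis of General Affinity Structures

Nondegeneracy gives $n\chi_n\ge1/16$.

### D.1 Upper bound in Theorem 2

We run weighted majority (Littlestone & Warmuth, 1994) at each scale $\gamma\in\{2^{-j}:0\le j<L\}$. The scales are combined by intersecting intervals, as in Lepski's method. Daskalakis & Golowich (2022) use a related multiscale rule.

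**Nets.** Let $\mathcal N_\gamma$ be a maximal $\gamma$-separated subset of $\{h(x):h\in\mathcal H\}$. Every $h(x)$ is within $\gamma$ of some member in all coordinates.

Round the members down to multiples of $\gamma/4$. The result is $(3\gamma/4)$-separated, on a grid of at most $9n$ values. A $(3\gamma/4)$-box in the rounded family leaves a gap of at least $\gamma/2$ between the unrounded low and high values. Its types are therefore $(\gamma/4)$-shattered. Lemma 3 gives

$$\ln|\mathcal N_\gamma|=O\big(L^2\min\{n,\mathrm{fat}_{\gamma/4}\}\big),\qquad\text{so}\qquad\gamma^2\ln|\mathcal N_\gamma|=O(L^2n\chi_n).\tag{6}$$

**One scale.** Start with uniform weights on $\mathcal N_\gamma$, of total mass one. For agent $i$, let $y_\gamma$ be a weighted median of the values $c_i$, $c\in\mathcal N_\gamma$. Put $I_\gamma=[y_\gamma-2\gamma,y_\gamma+2\gamma]$. When $u_i$ is revealed, halve the weight of every $c$ with $|c_i-u_i|>2\gamma$.

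Say that scale $\gamma$ *misses* if $u_i\notin I_\gamma$. In that case at least half of the weight is halved, so the total is multiplied by at most $3/4$. Let $W_\gamma(u)$ be the total weight after all $n$ agents, which does not depend on their order. The number of misses is at most $4\ln(1/W_\gamma(u))$.

**All scales.** Starting from $[0,1]$, intersect $I_1,I_{1/2},\dots$ for as long as the intersection stays nonempty. Forecast the midpoint of the last nonempty intersection.

Scale $1$ never misses. If $\gamma$ is the largest scale that misses, then both $u_i$ and the forecast lie in $I_{2\gamma}$, so the error is at most $8\gamma$. If no scale misses, the error is at most $4/n$. Hence

$$\mathcal E(u)\le16+256\sum_\gamma\gamma^2\ln\frac1{W_\gamma(u)}.\tag{7}$$

Fix $h\in\mathcal H$ and a member $c\in\mathcal N_\gamma$ within $\gamma$ of $h(x)$. Its weight is halved only at agents with $|u_i-h(x^i)|>\gamma$. Thus

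$$\ln(1/W_\gamma(u))\le\ln|\mathcal N_\gamma|+\#\{i:|u_i-h(x^i)|>\gamma\}.$$

For any $r\ge0$, the sum of $\gamma^2$ over dyadic $\gamma<r$ is at most $4r^2/3$. With (6), the right side of (7) is therefore at most

$$O(L^3n\chi_n)+342\inf_{h\in\mathcal H}\|u-h(x)\|^2 .\tag{8}$$

So $\varepsilon=O(L^3\chi_n+\delta^2)$. Theorem 1 and $K\le\sqrt T$ complete the upper bound. ∎

### D.2 Lower bound in Theorem 2

Each term comes from Lemma 2.

**The term $K^{-1}$.** Give all agents a type at which two members of $\mathcal H$ differ by at least $1/2$, and use a single group. Then $R^0\ge\sqrt T/64$.

**The term $\delta^2$.** Give all agents the same type, and let $c$ be the value of some $h\in\mathcal H$ there. Use singleton groups with values $(1-\delta)c$ and $(1-\delta)c+\delta$. Both are within $\delta$ of $c$, and $R^0\ge\delta\sqrt{KT}/32$.

**The term $\chi_n$.** Choose $\gamma$ and $d=\min\{n,\mathrm{fat}_\gamma\}$ with $\gamma^2d/n\ge\chi_n/2$. If $\gamma\le\delta$, then $\chi_n\le2\delta^2$ and we are done.

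Otherwise, take $d$ points that are $\gamma$-shattered, together with $2^d$ witnesses. Round their values down to multiples of $\delta$. The rounded family is $\gamma$-separated. By Lemma 3, it contains a $\gamma$-box of dimension

$$D\ge\frac d{2\log_2^2(8n/\delta^2)} .$$

Split the agents into $D$ groups of size at most $2n/D$. Give each group one type of the box and its two values. Every resulting profile is within $\delta$ of some $h(x)$ in all coordinates. Lemma 2 gives

$$R^0\ge\frac\gamma{32}\sqrt{\frac{KTD}{2n}}=\Omega\Big(\frac{\sqrt{KT\chi_n}}{\ln(2n/\delta)}\Big).$$

For binary classes and for constants, the supremum defining $\chi_n$ is attained at $\gamma=1/2$. A shattered set is then itself a box with values $0$ and $1$. No rounding is needed, and $D=d$. ∎

## E Analysis of Probing

If $m>T$, the claimed upper bounds are trivial. Otherwise, each block has length between $T/(2m)$ and $2T/m$. Let $z_b$ be the profile probed in block $b$, and let $\mathcal E_b$ be the error of that block's forecaster.

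The probes cost each agent at most $m$. Conditionally on them, the forecasters are fixed, and the proof of Theorem 1 applies to the remaining rounds. By Jensen's inequality, it suffices to bound $\mathbb E\varepsilon$.

The probe $z_b$ is uniform in its block and independent of earlier probes. Hence, for every function $\psi\ge0$,

$$\mathbb E\varepsilon\le\frac2{nm}\,\mathbb E\sum_b\mathcal E_b(z_b),\qquad\frac1m\,\mathbb E\sum_b\psi(z_b)\le\frac2{KT}\sum_{t,a}\psi(\ell_t(a)).\tag{9}$$

*Proof of Theorem 3(a).* Take $m=n$ and $M_b=I+\frac1n\sum_{c<b}z_cz_c^\top$. In block $b$, write $M=M_b$. Given the losses of a set $S$, forecast $M_{iS}M_{SS}^{-1}u_S$ for agent $i$, clipped to $[0,1]$. For empty $S$, forecast $0$.

For any ordering, the Cholesky factorization of $M$ gives $u^\top M^{-1}u=\sum_j\zeta_j^2/d_j$. Here $\zeta_j$ is the unclipped forecast error, and $d_j$ is a Schur complement with $0<d_j\le\max_iM_{ii}\le2$. Clipping only reduces errors, so $\mathcal E_b(u)\le2u^\top M_b^{-1}u$.

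We now use the log-determinant potential (Azoury & Warmuth, 2001). Put $y_b=z_b^\top M_b^{-1}z_b/n\in[0,1]$. Then $\det M_{b+1}=(1+y_b)\det M_b$ and $y_b\le2\ln(1+y_b)$, so

$$\sum_b\mathcal E_b(z_b)\le4n\ln\det M_{n+1}.$$

Let $\Sigma=\frac1{KT}\sum_{t,a}\ell_t(a)\ell_t(a)^\top$. By (9), $\mathbb EM_{n+1}\preceq I+2\Sigma$. The eigenvalues of $\Sigma$ are at most $n$, and those after the $r$th sum to $n\delta_r^2$. Concavity of $\ln\det$ gives, for every $r$,

$$\mathbb E\varepsilon\le\frac8n\ln\det(I+2\Sigma)\le\frac{8r\ln(1+2n)}n+16\delta_r^2 .$$

Each round requires only linear algebra and the convex problems (2).

For optimality, apply Lemma 2 twice. With $r$ nearly equal groups and values $\{0,1\}$, the table has rank at most $r$, which gives the terms $K^{-1}$ and $r/n$. With singletons and values $\{0,\delta\}$, we have $\delta_r\le\delta$, which gives the term $\delta^2$. ∎

*Proof of Theorem 3(b).* Take $m=1+\lceil n\ln|\mathcal X|\rceil$. For each candidate $x\in\mathcal X^n$, let $\mathcal N_{\gamma,x}$ and $W_{\gamma,x}$ be as in Appendix D.1. In block $b$, define a distribution on candidates by

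$$\pi_{b,\gamma}(x)\propto\prod_{b'<b}W_{\gamma,x}(z_{b'}).$$

Run the same forecaster on all pairs $(x,c)$ with $c\in\mathcal N_{\gamma,x}$, using initial weights $\pi_{b,\gamma}(x)/|\mathcal N_{\gamma,x}|$. Then (7) holds with $W_\gamma$ replaced by $\sum_x\pi_{b,\gamma}(x)W_{\gamma,x}$.

The logarithms telescope over the probes. For the true types $x_*$,

$$\sum_b\ln\frac1{\sum_x\pi_{b,\gamma}(x)W_{\gamma,x}(z_b)}\le n\ln|\mathcal X|+\sum_b\ln\frac1{W_{\gamma,x_*}(z_b)} .$$

Combining this with (8) and (9) gives $\mathbb E\varepsilon=O(n^{-1}+L^3\chi_n+\delta^2)$. Since $n^{-1}\le16\chi_n$, the claim follows. ∎

## F Analysis of the Worst-Off Agent

### F.1 Lower bound in Theorem 4

Lemma 2 with one group and values $\{0,1\}$ gives the terms $K^{-1}$ and $n^{-1}$. With singletons and values $\{0,\delta\}$, it gives $\delta^2$. This settles the cases $K=2$ and $\delta=0$.

Otherwise, let $R_*$ be the algorithm's worst-case value of $\max_iR^i$. On arms $1,\dots,K-1$, give all agents the common bits of Lemma 1. On arm $K$, give loss $1/2$ to agent $1$ and loss $(1-\delta)/2$ to everyone else.

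Under $P_0$, every agent other than agent $1$ pays $\delta/2$ in expectation for each play outside arm $K$. Hence

$$\sum_a\mathbb E_0O_a\le M:=T+2nR_*/\delta .$$

Let $N_a$ count agent $1$'s plays of $a$. Its expected regret under $P_a$ is at least $\epsilon(T-\mathbb E_aN_a)$. Lemma 1 gives

$$R_*\ge\frac T{32}\sqrt{\frac{K-1}{T+2nR_*/\delta}} .$$

According to which term of the denominator is larger, $R_*=\Omega(\sqrt{KT})$ or $R_*^3=\Omega(\delta KT^2/n)$. In both cases $R_*=\Omega(\sqrt{KT\omega})$. ∎

### F.2 Upper bound in Theorem 4

If $n=1$ or $\omega=1$, independent learning suffices by Proposition 1. Otherwise, with $1/0=\infty$, set

$$m=\lfloor\min\{n/2,1/\omega\}\rfloor,\quad V=1+\frac Km+K\delta^2,\quad\eta=\sqrt{\frac{\ln(KT)}{TV}},\quad\Delta=4\delta T+\frac{\ln(KT)}\eta .$$

We use the standard exponential-weights inequality. If $g_t\ge0$ and $p_t\propto\exp(-\eta\sum_{s<t}g_s)$, then for all $\tau$ and $a$,

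$$\sum_{t\le\tau}\langle p_t-e_a,g_t\rangle\le\frac{\ln K}\eta+\frac\eta2\sum_{t\le\tau}\langle p_t,g_t^2\rangle.\tag{10}$$

**Policies.** The server keeps central estimates $\hat\ell^0_t$ and personal corrections $\hat y^i_t$, with cumulative sums $\hat L_t$ and $\hat Y^i_t$. It sets

$$q_t\propto\exp(-\hat L_{t-1}/\Delta),\qquad p^i_t\propto\exp\big(-\eta(\hat L_{t-1}+\hat Y^i_{t-1})\big).$$

We drop $t$ when describing one round, and condition on the past.

**Scouts.** Choose $m$ distinct agents $J_1,\dots,J_m$ uniformly. They play independent arms $b_1,\dots,b_m\sim q$. Put

$$\hat\ell^0(a)=\frac1{mq(a)}\sum_k\ell^{J_k}(a)\mathbf 1\{b_k=a\}.$$

This has mean $\ell^0(a)$ and second moment at most $1+1/(mq(a))$.

**Followers.** Fix an agent $i$, write $p=p^i$, and let $\mu=\min\{p,mq\}$, with total mass $Z\le1$. If $i$ is not a scout, it scans $b_1,\dots,b_m$ and accepts $b_k$ with probability $\mu(b_k)/(mq(b_k))$. It plays the first accepted arm.

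That arm is $a$ with probability $c\mu(a)$, where $c=(1-(1-Z/m)^m)/Z\in[1/2,1]$. If nothing is accepted, the agent draws an arm in proportion to $p-c\mu$. A non-scout therefore plays exactly from $p$.

Overall, agent $i$ follows a scout to arm $a$ with probability $o(a)=(1-m/n)c\mu(a)\ge\mu(a)/4$. Given this event, that scout $J$ is uniform on $[n]\setminus\{i\}$. Using implicit exploration (Neu, 2015), put

$$\hat y(a)=\frac{\delta+\frac{n-1}n\big(\ell^i(a)-\ell^J(a)\big)}{o(a)+2\eta\delta}\,\mathbf 1\{i\text{ follows a scout to }a\}.$$

The numerator lies in $[0,2\delta]$ and has conditional mean $y(a)=\delta+\ell^i(a)-\ell^0(a)$. Therefore

$$0\le\eta\hat y(a)\le1,\qquad0\le y(a)-\mathbb E\hat y(a)\le\frac{4\eta\delta^2}{o(a)},\qquad\mathbb E\hat y(a)^2\le\frac{4\delta^2}{o(a)}.\tag{11}$$

**Coverage.** Call round $t$ *good* if $\max_a\hat Y^i_{t-1}(a)\le\Delta$. Good rounds form an initial segment, and goodness is determined by the past.

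By (11), $\mathbb Ee^{\eta\hat y(a)}\le1+2\eta\,\mathbb E\hat y(a)\le e^{4\eta\delta}$ in every round. Markov's inequality gives $\mathbb P(\hat Y^i_T(a)>\Delta)\le1/(KT)$. So all rounds are good with probability at least $1-1/T$.

In a good round, let $g(a)=\hat L_{t-1}(a)-\min_b\hat L_{t-1}(b)$. Then $q(a)\ge e^{-g(a)/\Delta}/K$ and $p(a)\le e^{\eta\Delta-\eta g(a)}$. Since $\eta\Delta\ge\max\{1,\ln K\}$, Jensen's inequality gives

$$\sum_a\frac{p(a)}{q(a)}\le K\Big(\sum_ap(a)e^{\eta g(a)}\Big)^{1/(\eta\Delta)}\le K\big(Ke^{\eta\Delta}\big)^{1/(\eta\Delta)}\le e^2K .$$

It follows that $\sum_ap(a)/o(a)\le4K+4e^2K/m=O(K)$. With (11), every good round satisfies

$$\mathbb E\big\langle p,(\hat\ell^0+\hat y)^2\big\rangle=O(V),\qquad\langle p,y-\mathbb E\hat y\rangle=O(\eta V).$$

**Regret.** Apply (10) to $\hat\ell^0_t+\hat y_t$ over the good rounds. The vector $\ell^0_t+y_t$ differs from $\ell^i_t$ by a constant, and the bias on the comparator has the favorable sign. The remaining rounds contribute at most $1$ in expectation. Hence, for every $a$,

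$$\mathbb E\sum_t\langle p^i_t-e_a,\ell^i_t\rangle\le\frac{\ln K}\eta+O(\eta TV)+1=\widetilde O(\sqrt{TV}).$$

Next apply (10) to $q_t$ with rate $1/\Delta$. Using $|\ell^i_t(a)-\ell^0_t(a)|\le\delta$ and $\Delta\ge\sqrt{TV}$,

$$\mathbb E\sum_t\langle q_t-e_a,\ell^i_t\rangle\le2\delta T+\Delta\ln K+\frac{T(1+K/m)}{2\Delta}=\widetilde O(\delta T+\sqrt{TV}).$$

Agent $i$'s arm has law $(1-m/n)p^i_t+(m/n)q_t$, so

$$R^i=\widetilde O\big(\sqrt{TV}+m\delta T/n\big).$$

Finally, $1/m\le2\max\{2/n,\omega\}$. Also $\delta T/n=\sqrt{KT\omega^3}$ and $m\omega\le1$, so $m\delta T/n\le\sqrt{KT\omega}$. This proves Theorem 4. ∎
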